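# *Praetor*: Fair Dispatching of LLM Agents across Replicas with Optimal Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Justitia* scheduler serves LLM agents in their completion order under ideal fair sharing. On one server, it finishes every agent within a constant delay of that ideal. We ask whether this guarantee survives when a router must bind each agent, on arrival, to one of $m$ replicas. It does not, and we determine the loss up to a constant factor. Let $B$ be the peak number of active agents per replica under fair sharing, and take the solo running time of the largest agent as the unit. For every $m\ge2$, the optimal worst-case delay is $\Theta(\log B/\log\log B)$. Our deterministic scheduler, *Praetor*, attains this bound without knowing $B$. With a fraction $\varepsilon$ of spare capacity, it attains delay $O(\log(1/\varepsilon)/\log\log(1/\varepsilon))$ at any backlog. Randomization cannot improve the worst delay over a long run, but a simple randomized router gives each individual agent constant expected delay.

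## 1 Introduction

LLM agents that share GPU servers should finish quickly and be protected from one another. Yang et al. [1] pursue both goals by *selective pampering*. Their scheduler, *Justitia*, simulates Generalized Processor Sharing (GPS), tags each agent with a virtual finish time, and serves the smallest tag first. The resulting delay relative to GPS does not depend on the number of competitors.

However, that guarantee concerns a single queue. A large service runs many replicas of a model behind a router. The router typically forwards work when it arrives, and an agent benefits from staying where its context is cached. Users still expect a fair share of the *whole cluster*, wherever they land. We therefore ask: **how closely can a cluster track GPS if each agent is bound to a replica on arrival?**

The obvious goal is to split the work below every tag evenly. An online router cannot do this, because new tags can fall anywhere among the old ones. Our insight is that pampering needs much less. By the time GPS finishes an agent, it has also partly served agents with later tags. A pampering replica skips that service and gains slack. It suffices to balance total work within size classes and to give each replica a *small* share of the agents just beyond each tag.

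Yet even these two requirements conflict. An input can present the agents that a replica needs exactly when that replica is overloaded.

In this paper, we resolve the conflict optimally. *Praetor* lets replicas claim agents near each tag, and makes each further level of overload much rarer than the previous one. Its delay is $O(\log B/\log\log B)$, independently of the number of replicas and the length of the input. The same analysis gives $O(\sqrt B)$ for existing size-class routing with tuned classes. We prove a matching lower bound for every deterministic scheduler, whatever order the replicas use. We also show what spare capacity and randomization can buy. To our knowledge, these are the first tight per-agent delay bounds relative to GPS under immediate dispatch.

## 2 Background

### 2.1 Serving LLM Agents on Replicas

**Agents and replicas.** Agent $j$ arrives at time $a_j$ and reveals its cost $C_j\in(0,C_{\max}]$, measured in KV token-time [1]. Inputs are finite, and simultaneous arrivals are presented one at a time.

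There are $m\ge2$ replicas, each delivering service at rate $M$. As in the analysis of [1], we ignore memory fragmentation. The router assigns each agent immediately and irrevocably. Replicas may preempt; Remark A.3 covers non-preemptive inferences.

**Scheduling objective.** The reference system is GPS with the pooled capacity $mM$, divided equally among its $N_t$ active agents. Let $\bar f_j$ and $f_j$ be the completion times of agent $j$ in GPS and in the cluster. Its *delay* is $f_j-\bar f_j$. An input has *backlog at most $B$* if $N_t\le mB$ at all times. We take $B\ge16$ and write
$$\Lambda(B)=\frac{\log B}{\log\log B}.$$

### 2.2 Related Works and Their Limitations

Fair queuing by virtual time is due to Demers et al. [2] and Parekh and Gallager [3]. On one preemptive server, serving jobs in GPS order delays nobody [4]. Constant delay bounds are also known for aggregated links [5], data-parallel clusters [6] and LLM agents [1]. These schedulers keep waiting work in a *central queue* and place it only when capacity becomes free.

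VTC [7] bounds the difference in service between backlogged clients. Distributed schedulers [8, 9] give guarantees of that kind across several queues. These guarantees do not compare an agent's completion time with its completion time in pooled GPS.

The closest routing result is due to Avrahami and Azar [10]. They balance work separately in geometric size classes and obtain logarithmic competitive ratios for total flow time. Grosof et al. [11] use related "guardrails" to obtain optimal mean response time in heavy traffic. Both objectives are averages. We use size classes too, but they do not by themselves protect each agent.

## 3 Motivation

### 3.1 Insight

The next two examples use $m=2$ and $M=1$.

**Can each replica run *Justitia* on its own?** An agent of cost $1$ arrives at time $0$ and goes to replica 1. GPS finishes it at time $1/2$, when $n$ agents of cost $1/3$ arrive. On replica 1's private clock, the old agent has tag $1$ and a new agent has tag $5/6$.

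If $k$ new agents go there, the old one is delayed by at least $k/3$. Meanwhile, replica 2 incurs delay $(n-2k)/6$. Every router thus incurs delay at least $n/12$, so we give the replicas a common clock.

**Is load balancing then enough?** Repeat the costs $5,4,6,5$ a total of $k$ times at time $0$. Send each agent to the less loaded replica, with ties going to replica 1. The loads end up equal, and all costs lie in the single class $[4,8)$.

But replica 1 receives every agent of cost $5$ and needs time $10k$. GPS finishes those agents at time $19k/2$. The delay is again linear.

**Balance with coverage.** In the second example, GPS has served five of the six units of each largest agent by the deadline. A replica holding such an agent can postpone all six. So replica 1 did not need half of the largest agents, and a much smaller share would have been enough. The closer their tags are to the deadline, the smaller the required share. We call this requirement *coverage*.

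### 3.2 Challenges

First, coverage is needed beyond every tag and at every distance from it. The router does not know which tag will matter.

Second, coverage disturbs balance. Suppose an adversary releases larger agents whenever replica 1 is more heavily loaded. At the highest load that replica 1 visits often, it must occasionally accept an agent, or it loses coverage. This creates a higher load, where the argument repeats. A good router must make the frequency of these visits fall faster than any fixed geometric rate.

## 4 Solution

We first express delay in virtual time (Sec. 4.1). We then describe how agents are grouped (Sec. 4.2) and dispatched (Sec. 4.3).

### 4.1 Window-Centric Delay Modeling

The router maintains the virtual time of pooled GPS. Here $V(0)=0$, and $V'(t)=mM/N_t$ when $N_t>0$; otherwise $V$ is constant. Agent $j$ receives the start and finish tags
$$S_j=V(a_j),\qquad F_j=S_j+C_j.$$
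Each replica always serves an unfinished agent with the smallest finish tag.

For a replica $r$ and a window $[u,v]$ of virtual time, define the *excess*
$$X_r(u,v)=\sum_{\substack{i\text{ on }r\\ [S_i,F_i]\subseteq[u,v]}}C_i\;-\;\frac1m\sum_i\bigl|[S_i,F_i]\cap[u,v]\bigr|. \tag{1}$$
The first sum is the work that both arrives at $r$ and falls due within the window. The second sum is the work GPS performs there. Lemma A.2 shows that bounding the excess bounds the delay.

Excess is additive over any partition of the agents. We can therefore route separate groups independently.

### 4.2 Agent Grouping

Put $\gamma=17/16$. Class $q\in\mathbb Z$ contains the agents with costs in $[\gamma^q,\gamma^{q+1})$.

At each arrival, let $K$ be the smallest of $16,32,64,\dots$ such that $N_t$ has never exceeded $mK^K$, counting the newcomer. A *group* consists of the agents with the same $q$ and $K$.

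Within a group, divide all costs and tags by $\gamma^q$. Costs then lie in $[1,17/16)$, and start tags are nondecreasing. The group also has the following property.

**(P)** Every interval $[s,s+1)$ contains the start tags of at most $mK^K$ agents.

Indeed, all those agents are still active in GPS when the last of them arrives.

### 4.3 Balanced Dispatch with Claims

Each group has its own copy of the following state, initially zero or empty.

**Loads and stacks.** A replica's *load* is the total cost it has ever received from the group. Each replica also has a stack of timers, whose height measures its recent claims.

**Cells and counters.** For $\ell\ge0$, the *cells of depth $\ell$* are the intervals $(z\omega_\ell,(z+1)\omega_\ell]$ with $z\in\mathbb Z$. An agent belongs to the cells containing its finish tag. The widths $\omega_\ell$ and quotas $T_\ell$ are
$$\omega_\ell=\frac{4^{-\ell}}{16K},\qquad T_0=8,\qquad T_\ell=2^{\ell+2}K\quad(\ell\ge1).$$
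A cell of depth $0$ has one counter per replica. A deeper cell has one counter per replica *and per stack height*. A replica's *current counter* at a cell is the one for its present height, or its only one at depth $0$.

**Dispatch rule.** An arriving agent is handled in three steps.

1. Visit its cells from deepest to shallowest. At a cell of depth $\ell$:
   - If some replica's current counter equals $mT_\ell$, one such replica *claims* the agent. That counter is reset to zero and the visit ends.
   - Otherwise the agent *passes* the cell, and all $m$ current counters there increase by one.
2. If nobody claimed the agent, send it to a replica of minimum load.
3. Decrease the top timer of every nonempty stack by one. Next, if there was a *deep* claim (one at depth $\ell\ge1$), push a timer of value $8m$ on the claimant's stack. Finally, pop each stack until it is empty or its top timer is positive.

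By (P), a cell contains at most $mK^K$ agents. Counters deeper than $\lceil K\log_2K\rceil$ therefore never fill, and the visit can start at that depth. In the analysis, every agent is regarded as passing all deeper cells.

Keeping separate counters for each height is the key step. A deep claim at height $k$ must be earned by about $Km$ arrivals *at height $k$*, and it causes at most $8m$ arrivals at height $k+1$. Each height is thus rarer than the last by a factor of order $K$. Only $O(K)$ heights are reached, even at backlog $K^K$.

Appendix A proves that *Praetor* has delay $O(\Lambda(B))\,C_{\max}/M$.

## 5 Evaluation

### 5.1 Setup

Our evaluation is analytical. Delays in this section are in units of $C_{\max}/M$, and all hidden constants are absolute.

### 5.2 End-to-end Delay

| Scheduler | Worst-case delay | Source |
|---|---|---|
| Central queue (no immediate dispatch) | $O(1)$ | [5] |
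| *Justitia* with private clocks, any router | $\Omega(B)$ for $m=2$ | Sec. 3.1 |
| Least-loaded routing | $\Omega(B)$ for $m=2$ | Sec. 3.1 |
| Size classes [10] tuned to $B$, common clock | $O(\sqrt B)$ | after Lemma A.4 |
| ***Praetor*** | $O(\Lambda(B))$ | Theorem A.1 |
| **Any deterministic immediate dispatch** | $\Omega(\Lambda(B))$ | Theorem B.1 |

The optimal delay is therefore $\Theta(\log B/\log\log B)$, uniformly in $m\ge2$. The first row shows that the loss comes from having to decide on arrival.

### 5.3 Spare Capacity and Randomization

**Spare capacity.** Suppose replicas have rate $(1+\varepsilon)M$, with $\varepsilon\le1/16$, while GPS keeps rate $mM$. With a different grouping, *Praetor* has delay $O(\Lambda(1/\varepsilon))$ at any backlog (Theorem A.1). This is optimal for all sufficiently small $\varepsilon\le m^{-2}$ (Theorem B.1). We do not know whether it is optimal when $m$ is much larger than $1/\varepsilon$.

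**Randomization.** For every randomized scheduler, some fixed long input forces delay $\Omega(\Lambda(B))$ on *some* agent with probability arbitrarily close to one (Theorem B.1). On the other hand, shuffled rounds give *each* agent of any fixed input $O(1)$ expected delay, with an exponential tail (Theorem C.1).

### 5.4 Overhead Analysis

Besides maintaining the virtual clock, *Praetor* performs $O(m\log B)$ counter operations per arrival. It needs no feedback from the replicas. Its proved constant is large, and we have not optimized it.

## 6 Conclusion

The constant delay of selective pampering does not survive immediate dispatch, even to two replicas. The unavoidable delay grows as $\log B/\log\log B$, and *Praetor* attains this rate on any number of replicas. Our upper bounds assume that costs are known on arrival. Extending them to predicted costs remains open.

## References

[1] M. Yang, G. Wang, M. Luo, Y. Liu, C. Chen, H. Zhao, Y. Feng, Q. Chen, M. Guo. Justitia: Fair and efficient scheduling of task-parallel LLM agents with selective pampering. arXiv:2510.17015.

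[2] A. Demers, S. Keshav, S. Shenker. Analysis and simulation of a fair queueing algorithm. SIGCOMM, 1989.

[3] A. Parekh, R. Gallager. A generalized processor sharing approach to flow control in integrated services networks: The single-node case. IEEE/ACM Trans. Networking, 1993.

[4] E. Friedman, S. Henderson. Fairness and efficiency in web server protocols. SIGMETRICS, 2003.

[5] J. Blanquer, B. Özden. Fair queuing for aggregated multiple links. SIGCOMM, 2001.

[6] C. Chen, W. Wang, S. Zhang, B. Li. Cluster fair queueing: Speeding up data-parallel jobs with delay guarantees. INFOCOM, 2017.

[7] Y. Sheng et al. Fairness in serving large language models. OSDI, 2024.

[8] S. Cao et al. Locality-aware fair scheduling in LLM serving. arXiv, 2025.

[9] M. Hedayati, K. Shen, M. Scott, M. Marty. Multi-queue fair queuing. USENIX ATC, 2019.

[10] N. Avrahami, Y. Azar. Minimizing total flow time and total completion time with immediate dispatching. Algorithmica, 2007.

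[11] I. Grosof, Z. Scully, M. Harchol-Balter. Load balancing guardrails: Keeping your heavy traffic on the road to low response times. POMACS, 2019.

[12] J. Spencer. Balancing games. J. Combin. Theory B, 1977.

[13] I. Bárány. On a class of balancing games. J. Combin. Theory A, 1979.

[14] N. Bansal, H. Jiang, S. Singla, M. Sinha. Online vector balancing and geometric discrepancy. STOC, 2020.

[15] M. Dell'Amico, D. Carra, P. Michiardi. PSBS: Practical size-based scheduling. arXiv:1410.6122.

## A Delay Analysis

**Symbols.** A *run* is a set of consecutive agents of one group. The *spread* of a group is its maximum load minus its minimum load. Within a group, $C_i$, $S_i$ and $F_i$ denote scaled values. We will use
$$\sum_{\ell\ge1}\frac1{T_\ell}=\frac1{4K},\qquad \sum_{\ell\ge0}\frac1{T_\ell}\le\frac12. \tag{2}$$

**Theorem A.1 (Delay bound).**

(a) *Let $K^*$ be the smallest $K\in\{16,32,\dots\}$ with $K^K\ge B$. On every input of backlog at most $B$, Praetor guarantees*
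$$f_j-\bar f_j\le952\,K^*\,\frac{C_{\max}}M=O(\Lambda(B))\,\frac{C_{\max}}M\qquad\text{for all }j.$$

(b) *Suppose replicas have rate $(1+\varepsilon)M$. Let $K\ge16$ be the smallest integer with $K^{K-1}\ge28/\varepsilon$. Form groups by cutting each class into consecutive blocks of $mK^K$ agents. Then $f_j-\bar f_j\le952\,K\,C_{\max}/M$ for all $j$, on every input.*

We first reduce delay to balance and coverage, and then establish both.

### A.1 From Delay to Balance and Coverage

**Lemma A.2.** *Suppose replicas serve in tag order, and agent $j$ is on replica $r$. Under any router,*
$$M(f_j-\bar f_j)\le\sup_{u\le F_j}X_r(u,F_j).$$

*Proof.* We use the busy-period argument of [3]. Let $t\le a_j$ be the earliest time such that, throughout $[t,f_j)$, replica $r$ holds an unfinished agent with finish tag at most $F_j$. Put $u=V(t)$.

Every agent served by $r$ in this period arrived at or after $t$ and has finish tag at most $F_j$. So the first sum in (1) is at least $M(f_j-t)$.

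During $[t,\bar f_j]$, GPS gives agent $i$ exactly $|[S_i,F_i]\cap[u,F_j]|$ service. So the second sum is at most $mM(\bar f_j-t)$. Substituting both bounds into (1) proves the claim. ∎

**Remark A.3 (Non-preemptive inferences).** Suppose, as in the analysis of [1], that an agent's inferences are all ready on arrival and that a replica is fully used whenever one waits. Let inferences be admitted in tag order and run without preemption for at most time $D$. Then Lemma A.2 holds with an extra delay of $2D$.

To see this, let $t'$ be the admission time of $j$'s last inference. Take the maximal period $[t,t')$ in which an inference with tag at most $F_j$ is always waiting. Inferences admitted before $t$ end by $t+D$. The first sum in (1) is thus at least $M(t'-t-D)$, while $f_j\le t'+D$.

Now consider one group with costs at least $1$, and a window $[u,v]$. Define
$$I=\{i:u\le S_i\le v-1\},\qquad U=\{i\in I:F_i>v\},\qquad U_0=\{i:S_i<u,\ F_i>v\}.$$
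The set $I$ is a run. Agents in $U$ overhang the window, and agents in $U_0$ span it.

**Lemma A.4.** *Suppose the group's spread never exceeds $g$. If $I$ is empty, the group contributes at most $0$ to $X_r(u,v)$. Otherwise it contributes at most*
$$2g+\frac1m\sum_{i\in U}(F_i-v)-\#\{i\in U\text{ on }r\}-\frac{|U_0|}m. \tag{3}$$

*Proof.* The agents whose intervals lie in the window are exactly those of $I\setminus U$. This settles the case of empty $I$.

Otherwise $v-u\ge1$. The load of $r$ is within $g$ of the average both before and after $I$. Hence $r$ receives at most $2g+\frac1m\sum_{i\in I}C_i$ from $I$. Each agent of $U$ on $r$ accounts for at least $1$ of this amount and is absent from the first sum in (1).

In the second sum, an agent of $I$ contributes $C_i-(F_i-v)_+$, and an agent of $U_0$ contributes at least $1$. ∎

As a first application, use classes of ratio $1+\theta\le2$ with least-loaded routing in each, as in [10]. Then $g\le2$, and the class scales sum to $O(C_{\max}/\theta)$. At most $mB$ agents overhang $v$, each by at most $\theta C_{\max}$. The delay is $O(1/\theta+\theta B)\,C_{\max}/M$. Taking $\theta=B^{-1/2}$ gives the entry in Sec. 5.2.

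### A.2 Balance

Fix a group of *Praetor* with $K\ge16$ that satisfies (P).

**Lemma A.5.** *No stack ever has height above $2K$.*

*Proof.* Fix a replica $r$. Let $A_k$ be the maximum, over $s$, of the number of agents with start tag in $[s,s+1)$ that find $r$'s stack at height $k$. By (P), $A_0\le mK^K$.

Fix $s$, and let $J$ be the run with start tags in $[s,s+1)$. Suppose $r$ claims an agent of $J$ at height $k$ and depth $\ell\ge1$. This consumes $mT_\ell$ increments, made by earlier agents of the same cell that also found height $k$.

Start tags within one cell differ by at most $1/8$. Those earlier agents therefore have start tags in $[s-1,s+1)$, and there are at most $2A_k$ of them over all cells. Each increments at most one counter of $r$ per depth. By (2), the number of deep claims by $r$ at height $k$ during $J$ is at most
$$\sum_{\ell\ge1}\frac{2A_k}{mT_\ell}=\frac{A_k}{2Km}. \tag{4}$$

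An agent of $J$ that finds height $k+1$ decrements a positive timer in position $k+1$. That timer was either present when $J$ began or pushed by a claim counted in (4). Therefore
$$A_{k+1}\le8m\Bigl(1+\frac{A_k}{2Km}\Bigr)=8m+\frac4KA_k.$$
Since $K\ge16$, iteration gives
$$A_{2K}\le\frac{32}{3}m+\Bigl(\frac4K\Bigr)^{2K}mK^K\le12m<2Km.$$
For $k=2K$, the bound (4) is below $1$. So no timer is ever pushed on a stack of height $2K$. ∎

**Lemma A.6.** *The spread never exceeds $7K$.*

*Proof.* We first show that, in any run $J$, a replica $r$ makes at most
$$\frac{|J|}{4m}+b\quad\text{claims},\qquad\text{where }b=3K+1. \tag{5}$$

*Deep claims.* The sum of $r$'s timers rises by $8m$ per deep claim and falls by at most $1$ per arrival. By Lemma A.5, it stays in $[0,16Km]$. So there are at most $|J|/(8m)+2K$ deep claims.

*Claims at depth $0$.* Each consumes $8m$ increments, and $J$ supplies at most $|J|$ increments. Older increments matter only in cells containing both an agent of $J$ and an earlier agent. If $s$ is the first start tag in $J$, such a cell meets $[s+1,s+17/16]$. There are at most $K+1$ of these cells, and each stores at most $8m$ increments for $r$. So there are at most $|J|/(8m)+K+1$ claims at depth $0$. This proves (5).

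Now fix any moment. Let $J$ be the run since $r$ last received an unclaimed agent, or since the beginning if it never has. Let $\mu_0$ and $\mu_1$ be the minimum loads before and after $J$. Before $J$, the load of $r$ was at most $\mu_0+\gamma$. By (5), its present load is at most
$$\mu_0+\gamma\Bigl(1+\frac{|J|}{4m}+b\Bigr).$$

Again by (5), at least $3|J|/4-mb$ agents of $J$ are unclaimed. A replica receives one only when its load lies in $[\mu_0,\mu_1]$, so it receives at most $\mu_1-\mu_0+1$ of them. Hence
$$\mu_1-\mu_0\ge\frac{3|J|}{4m}-b-1.$$
The load of $r$ thus exceeds $\mu_1$ by at most $(\gamma+1)(b+1)=\frac{33}{16}(3K+2)\le7K$. ∎

### A.3 Coverage

**Lemma A.7.** *The group contributes at most $28K$ to every $X_r(u,v)$.*

*Proof.* We may assume that $I$ is nonempty. Partition $(v,\infty)$ into the maximal cells it contains, and keep the cells that contain an agent of $U$.

- Finish tags in $U$ are below $v+1/16$. So at most $K$ kept cells have depth $0$, and their agents in $U$ overhang by at most $\delta_0=1/16$.
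- The parent of a kept cell of depth $\ell\ge1$ contains $v$. So at most three kept cells have that depth, and their agents overhang by at most $\delta_\ell=\omega_{\ell-1}$.

The quotas were chosen so that
$$2\delta_0T_0=1,\qquad 2\delta_\ell T_\ell=2^{1-\ell}\le1\quad(\ell\ge1). \tag{6}$$

Fix a kept cell $Q$ of depth $\ell$. Suppose it contains $x$ agents of $U$ and $x_0$ agents of $U_0$. These are all the agents of $Q$ up to the end of $I$. Let $p$ be the number of agents that pass $Q$ during $I$, and let $z$ be the number that $r$ claims at $Q$ during $I$.

At any cell of depth $\ell'$, a pass adds $m$ to the total of the counters and a claim removes $mT_{\ell'}$. So at most a fraction $1/T_{\ell'}$ of that cell's agents so far have been claimed there. An agent of $Q$ fails to pass $Q$ only if it is claimed at $Q$ or at a subcell. By (2),
$$x-p\le\frac{x+x_0}2,\qquad\text{that is,}\qquad x\le2p+x_0. \tag{7}$$

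Replica $r$ uses at most $h_\ell$ counters at $Q$, where $h_0=1$ and, by Lemma A.5, $h_\ell=2K+1$ for $\ell\ge1$. Every pass increments one of them, and none exceeds $mT_\ell$. Therefore
$$p\le mT_\ell(z+h_\ell). \tag{8}$$
Combining (6)–(8) gives
$$\frac1m\sum_{i\in U,\ F_i\in Q}(F_i-v)\le\frac{\delta_\ell x}m\le\frac{x_0}m+z+2\delta_\ell T_\ell h_\ell.$$

Sum over the kept cells. The terms $x_0/m$ total at most $|U_0|/m$. The terms $z$ total at most $\#\{i\in U\text{ on }r\}$. The remaining terms total at most
$$K+3(2K+1)\sum_{\ell\ge1}2^{1-\ell}=13K+6\le14K.$$
With $g=7K$ from Lemma A.6, expression (3) is at most $28K$. ∎

### A.4 Proof of Theorem A.1

(a) Undo the scaling. Group $(q,K)$ contributes at most $28K\gamma^q$ to any excess. The scales $\gamma^q$ of the nonempty classes sum to at most $17C_{\max}$, and the values of $K$ sum to at most $2K^*$. Every excess is thus at most $952K^*C_{\max}$. Now apply Lemma A.2.

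(b) Each block satisfies (P). Fix a class and a window, and define $I$ for the whole class. Blocks that miss $I$ contribute at most $0$.

Among the blocks meeting $I$, all but the first and last consist of $mK^K$ agents of $I$. Each of these agents overlaps the window in length at least $1$. Such a block contributes at most $28K\le\varepsilon K^K$, which is at most $\varepsilon/m$ times its total overlap. The first and last blocks together contribute at most $56K$.

Summing over classes, the first sum in (1) is at most $(1+\varepsilon)/m$ times the second sum, plus $952KC_{\max}$. The proof of Lemma A.2 now gives
$$(1+\varepsilon)M(f_j-t)\le(1+\varepsilon)M(\bar f_j-t)+952KC_{\max},$$
which implies the claim. ∎

## B Lower Bound

Here replicas have rate $(1+\varepsilon)M$, where $\varepsilon\ge0$, and may serve their agents in any way.

**Theorem B.1 (No constant delay).** *Let $m\ge2$, let $H\ge3$ be an integer, and put $R=(128H)^{16H+1}$. Suppose $\varepsilon\le1/(4mR)$.*

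*For every deterministic immediate-dispatch scheduler, there is an input of backlog at most $R$ on which some agent has delay greater than $(H-2)C_{\max}/(2M)$.*

*For every randomized one and every $\eta>0$, some fixed input of backlog at most $R$ forces this delay with probability at least $1-\eta$.*

For $\varepsilon=0$, taking the largest $H$ with $R\le B$ gives delay $\Omega(\Lambda(B))\,C_{\max}/M$. If $B$ is too small for any such $H$, a single agent of cost $C_{\max}$ already has delay at least $C_{\max}/(2M)$. For small $0<\varepsilon\le m^{-2}$, any $R\le\varepsilon^{-1/2}/4$ is allowed, which gives $\Omega(\Lambda(1/\varepsilon))\,C_{\max}/M$.

*Proof.* Scale so that $M=1$ and $C_{\max}=2$.

**The adversary.** There are at most $2mH$ phases. The agents of a phase arrive one after another, at the instant GPS finishes the previous phase. All sums below run over the agents released so far in the current phase. Put
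$$y=\sum_{i\text{ on }1}C_i-\frac1m\sum_iC_i,\qquad\varphi(y)=\frac32+\frac y{2H}.$$
The next agent has cost $\varphi(y)$. After each dispatch, the adversary tests whether
$$\sum_{i\text{ on }1,\ C_i\le x}C_i\le\frac1m\sum_i\min(C_i,x)+H\qquad\text{for all }x>0. \tag{9}$$
If (9) fails, the input ends. Otherwise the phase ends if $y\le-H$, and continues if $y>-H$. Taking $x=2$ in (9) gives $y\le H$, so every released cost lies in $(1,2]$.

**Phases are short.** Consider a moment at which the phase continues, so that (9) holds and $|y|\le H$. Among the agents that were released while $y$ exceeded $z$, let $m\nu(z)$ be their number and $w(z)$ the cost sent to replica 1. These are exactly the agents of cost above $\varphi(z)$.

Fix $z\ge-H-1/8$. Apply (9) with $x=\varphi(z)$ and use the definition of $y$:
$$w(z)\ge\frac1m\sum_i\bigl(C_i-\varphi(z)\bigr)_+-2H\ge\frac{\nu(z+1/8)}{16H}-2H. \tag{10}$$

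Next, follow the potential $(y-z-1/4)_+$ through the phase. It starts nonnegative and is now at most $2H$.

- An agent sent to replica 1 raises $y$ by at least $C_i/2$. If it is counted in $w(z)$, it raises the potential by at least $C_i/2-1/4\ge C_i/4$.
- An agent sent elsewhere lowers the potential by at most $2/m$, and only if it is counted in $\nu(z+1/4)$.

It follows that
$$w(z)\le8\nu(z+1/4)+8H. \tag{11}$$
Together, (10) and (11) give $\nu(z+1/8)\le128H\,\nu(z+1/4)+160H^2$. Hence, for every $z\ge-H$,
$$\nu(z)+2H\le128H\bigl(\nu(z+1/8)+2H\bigr).$$
Since $\nu(H)=0$, applying this $16H$ times yields $\nu(-H)\le2H(128H)^{16H}=R/64$.

Every agent is counted in $\nu(-H)$. So whatever the dispatch decisions are, a phase has at most $mR/64+1\le mR$ agents. The backlog is at most $R$, and GPS serves each phase in time $\tau\le2R$.

**Some agent is late.** Suppose every delay is at most $H-2$. GPS finishes the agents of cost at most $x$ within time $\frac1m\sum_i\min(C_i,x)\le\tau$ of their arrival. Replica 1 finishes its share of them at most $H-2$ later. Since $\varepsilon(\tau+H)\le1$, test (9) never fails. All $2mH$ phases are therefore played, and each ends with $y\le-H$.

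At every phase boundary, GPS has finished all earlier agents. Each replica thus holds at most $(1+\varepsilon)(H-2)\le H-1$ of their work.

In a phase of length $\tau$, work $m\tau$ arrives, and replica 1 receives at most $\tau-H$ of it. So replica 1 performs at most $\tau-1$ work. The whole cluster performs at most
$$\tau-1+(m-1)(1+\varepsilon)\tau\le m\tau-\tfrac12.$$
After $2mH$ phases, at least $mH$ work is unfinished. This exceeds $m(H-1)$, a contradiction.

**Randomized schedulers.** The adversary releases at most $n_0=2m^2HR$ agents. It reads one bit per agent: whether that agent went to replica 1. Replace these bits by fair coins. The resulting input still has backlog at most $R$.

Fix the scheduler's random seed and any earlier history. With probability at least $2^{-n_0}$, the coins agree with its decisions. In that case some agent is late, because the argument above does not require the replicas to start empty.

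Concatenate $k$ independent copies, each starting when GPS finishes the previous one. The probability that nobody is late is at most $(1-2^{-n_0})^k$, which is below $\eta$ for large $k$. Averaging over the coins gives a fixed input with this property. ∎

## C Constant Expected Delay

**Shuffled rounds.** Use classes of ratio $5/4$, each scaled to $[1,5/4)$ and routed independently in rounds. At the start of a round, let $\mu$ be the minimum load of the class. Replicas with load below $\mu+1$ receive two tickets, and the others receive one. Shuffle the tickets uniformly, and let the next agents of the class take them in order. Replicas serve by the tags of Sec. 4.1.

**Theorem C.1.** *Under shuffled rounds, for every fixed input, every agent $j$ and every $x\ge0$,*
$$\Pr\Bigl[f_j-\bar f_j>5(12+x)\frac{C_{\max}}M\Bigr]\le e^{-x}.$$

*Proof.* Fix a class, and let $r(j)$ be the replica of agent $j$.

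**Balance.** Suppose a round starts with spread at most $3/2$. All loads stay at most $\mu+7/2$ during the round, and all are at least $\mu+2$ at its end. By induction, every round starts with spread at most $3/2$, and the spread never exceeds $g=7/2$.

**Coverage.** For a fixed set $W$ of agents of the class, let $Y(W)$ be the number sent to $r(j)$. We claim that, with $\beta=5/16$,
$$\mathbb E\,e^{-Y(W)}\le2e^{2\beta}e^{-\beta|W|/m}. \tag{12}$$

Fix a replica $r$. Given the earlier rounds, the length of the next round is determined and lies in $[m,2m]$. The number $n$ of its agents that lie in $W$ is also determined. Let $\xi$ indicate that $r$ receives one of them. Then $\xi=1$ with conditional probability at least $n/(2m)$. Since $\beta<(1-1/e)/2$, the factor $e^{-\xi+\beta n/m}$ has conditional mean at most $1$.

If $j$ is in another class, multiply these factors over all rounds. As $r(j)$ is independent of them, we get $\mathbb E\,e^{-Y(W)}\le e^{-\beta|W|/m}$.

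If $j$ is in this class, replace the factor for its round by $\frac m2\mathbf 1[r(j)=r]$. This also has conditional mean at most $1$. The other rounds contain at least $|W|-2m$ agents of $W$, so
$$\mathbb E\bigl[\mathbf 1[r(j)=r]\,e^{-Y(W)}\bigr]\le\frac2m\,e^{2\beta}e^{-\beta|W|/m}.$$
Summing over $r$ proves (12).

**Delay.** Let $v$ be $F_j$ in the scale of the class. List the agents of the class with $S_i\le v-1$ and $F_i>v$ in arrival order. This list depends only on the input. Let $W_k$ be its last $km$ members, for each $k\ge0$ for which they exist. Put
$$Z=\max_k\Bigl(\frac{k+1}4-Y(W_k)\Bigr)>0.$$

For every $u$, the set $U$ of Lemma A.4 is a suffix of the list, and each overhang is below $1/4$. Taking $k=\lfloor|U|/m\rfloor$ in (3) shows that the class contributes at most $7+Z$ to $X_{r(j)}(u,v)$. By (12),
$$\mathbb E\,e^Z\le\sum_{k\ge0}2e^{7/8}e^{-k/16}<80<e^5.$$

The class scales sum to at most $5C_{\max}$. By Lemma A.2,
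$$M(f_j-\bar f_j)\le5C_{\max}(7+\bar Z),$$
where $\bar Z$ is the average of the variables $Z$ over the nonempty classes, weighted by their scales. Convexity gives $\mathbb E\,e^{\bar Z}\le e^5$, and Markov's inequality finishes the proof. ∎

## D Additional Related Works

Choosing the next item from the current imbalance is a classical adversarial strategy in balancing games [12, 13], and Appendix B follows that idea. Nested cells are a standard tool in online interval discrepancy [14]. Those problems bound imbalance in both directions. Here the constraint is one-sided, and partly served agents supply slack. This is what permits a sublogarithmic deterministic bound.

Dell'Amico et al. [15] study service in fair order with inexact sizes on one server. Their treatment of underestimated jobs is a natural starting point for extending *Praetor* to predicted costs.
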